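# Score Estimators that Share Their Proposals: Importance Sampling Efficiency and a KPZ Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Score climbing minimizes the inclusive Kullback-Leibler (KL) divergence using gradients read off independent Metropolis-Hastings (IMH) chains. Whether $N$ proposals per iteration are spent on one chain or on $N$ parallel chains, the noise accumulated over many iterations is the same, and it can exceed that of importance sampling by any factor. We ask whether this gap closes when the chains reuse each other's discarded points, and how fast. We prove that it closes as $N\to\infty$ whenever IMH has finite asymptotic variance, even for unbounded importance weights. The rate need not be $1/N$. For two-valued weights, the chains compute a longest increasing sequence, and the excess variance has the exact order $N^{-2/3}$ of the Kardar-Parisi-Zhang (KPZ) class. Shuffling the points between chains gives $\mathcal O(1/N)$ for all bounded weights and scores.

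## 1 INTRODUCTION

Variational inference (VI) replaces a posterior $\pi$ by a tractable distribution $q_\lambda$. When the objective is the inclusive divergence $D_{\mathrm{KL}}(\pi\parallel q_\lambda)$, its gradient is an expectation under $\pi$ and has to be estimated. Score climbing [Naesseth et al., 2020, Ou and Song, 2020] does this with Markov chains that draw their proposals from $q_\lambda$, and passes the estimates to stochastic gradient descent (SGD).

Anonymous [2022] and Kim et al. [2022] study how to spend $N$ proposals per iteration. The *sequential state estimator* moves one IMH chain $N$ times, and the *parallel state estimator* moves $N$ chains once. The latter has the smaller variance in a single iteration, because its states are independent.

With small step sizes, however, SGD adds up many consecutive estimates, and for these sums the two schemes have the same asymptotic variance. Importance sampling (IS) is at least as good as both [Deligiannidis and Lee, 2018], but it keeps no draws from $\pi$ and is biased at every finite $N$.

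Each IMH transition also throws away one point whose posterior density has already been computed: either the rejected proposal or the displaced state. This leads to our question. *If each parallel chain receives the points that its neighbor throws away, how much of the gap to importance sampling remains?*

- ➤ None remains in the limit. Thus $N$ unweighted IMH chains, whose states are independent draws from $\pi$, can approach the efficiency of IS (**Section 3.4**).
- ➤ For two-valued weights, the remaining gap has exact order $N^{-2/3}$ wherever the gradient is nonzero (**Section 3.5**).
- ➤ Shuffling the points between chains reduces it to $\mathcal O(1/N)$ for bounded weights and scores (**Section 3.6**).

## 2 BACKGROUND

**Score Climbing** The gradient of the inclusive KL is $-\mathbb E_\pi[\mathbf s(\boldsymbol\lambda;\mathbf z)]$, where $\mathbf s=\nabla_\lambda\log q_\lambda$ is the score. As in the variance analysis of Anonymous [2022], we fix $\boldsymbol\lambda$ and assume stationarity. Write $q=q_\lambda$, $w=\pi/q$ and $w^*=\sup w$. We assume $0<w<\infty$ and allow $w^*=\infty$. The IMH kernel $K$ proposes $y\sim q$ and moves from $x$ to $y$ with probability $\alpha(x,y)=1\wedge\{w(y)/w(x)\}$.

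We write $\pi(h)$ for $\mathbb E_\pi[h]$. Let $f$ be a coordinate of the score minus its mean under $\pi$. The results hold for any $f$ such that

$$\pi(f)=0,\qquad \|f\|_{\mathcal H}^2:=\pi\big((1\vee w)f^2\big)<\infty. \tag{1}$$

**Three Variances** For a stationary IMH chain $(X_t)$, define

$$\sigma^2=\pi(f^2),\qquad \sigma^2_{\mathrm{IS}}=\pi(wf^2),\qquad \sigma^2_{\mathrm{IMH}}=\lim_{n\to\infty}\frac1n\mathbb V\Big[\sum_{t=1}^n f(X_t)\Big].$$

The second is the asymptotic variance of self-normalized IS. Deligiannidis and Lee [2018] show that, for centered $f\in L^2(\pi)$, condition (1) is equivalent to $\sigma^2_{\mathrm{IMH}}<\infty$, and that $\sigma^2_{\mathrm{IS}}\le\sigma^2_{\mathrm{IMH}}$.

**Long-Run Variance** Suppose a scheme uses $N$ proposals per iteration and returns estimates $g_1,g_2,\dots$ of $\pi(f)$. Its long-run variance per proposal is

$$v_N=\limsup_{T\to\infty}\frac NT\,\mathbb V[g_1+\dots+g_T].$$

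This is the variance that enters limit theorems for SGD with Markovian noise [Fort, 2015]. The sequential estimator sums one chain of length $NT$, and the parallel estimator sums $N$ independent chains of length $T$. Both therefore have $v_N=\sigma^2_{\mathrm{IMH}}$ for every $N$.

## 3 SCORE ESTIMATORS WITH SHARED PROPOSALS

### 3.1 OVERVIEW OF THE SCHEMES

**Tandem State Estimator** Place the chains in a row, like queues in tandem. In round $t$, a fresh proposal $Y_t^0\sim q$ is offered to chain 1. Each chain makes an IMH decision and offers the point it does not keep to the next chain. With independent uniforms $U_t^j$, for $j=1,\dots,N$,

$$(X_t^j,Y_t^j)=\begin{cases}(Y_t^{j-1},\,X_{t-1}^j)&\text{if }U_t^j\le\alpha(X_{t-1}^j,Y_t^{j-1}),\\ (X_{t-1}^j,\,Y_t^{j-1})&\text{otherwise.}\end{cases} \tag{2}$$

We call (2) an *exchange* between a state and a *traveler*. Iteration $i$ consists of $N$ rounds and returns

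$$g_i=\frac1{N^2}\sum_{t=(i-1)N+1}^{iN}\ \sum_{j=1}^N f(X_t^j).$$

**Shuffled State Estimator** The second scheme differs in one respect. Within each iteration, each chain is offered its $N$ incoming travelers in a fresh uniformly random order. Pseudocode is in Appendix A.

Throughout, the initial states are independent draws from $\pi$. The following elementary fact, an analogue of the output theorem of Burke [1956], shows that both schemes are then stationary.

**Proposition 1.** *In both schemes, each chain is marginally a stationary IMH chain with i.i.d. proposals from $q$. The $N$ states are independent at the end of every iteration and, in the tandem scheme, after every round.*

*Proof.* Deferred to Appendix B.1.

### 3.2 COST PER ITERATION

A point carries its weight with it, so the posterior is evaluated only at fresh proposals. All $N^2$ terms of $g_i$ come from the $N$ old states and the $N$ fresh proposals. The only quadratic cost is in scalar operations (Table 1).

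Table 1: Costs per Iteration and Long-Run Variance

| Scheme | Posterior evaluations | Score evaluations | Accept tests | $\lim_N v_N$ |
|---|---|---|---|---|
| Sequential or parallel | $N$ | $N$ | $N$ | $\sigma^2_{\mathrm{IMH}}$ |
| Tandem or shuffled | $N$ | $\le 2N$ | $N^2$ | $\sigma^2_{\mathrm{IS}}$ |

### 3.3 MOTIVATION AND OUTLINE

The sum of $f$ along an IMH chain splits into the IS sum of its proposals and an orthogonal residual. Our chains see the same points up to boundary terms, so they share the IS sum. If their residuals were uncorrelated, the excess variance would be $(\sigma^2_{\mathrm{IMH}}-\sigma^2_{\mathrm{IS}})/N$.

But a residual depends on the *order* of the proposals. A heavy point is held for a long time when light points follow it, and only briefly when another heavy point does. A chain changes this order only locally, so the next chain inherits much of it. We show that

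- ❶ the order is eventually forgotten (Theorem 1),
- ❷ it can be forgotten slowly enough to change the exponent (Theorem 2), and
- ❸ randomizing it removes this effect (Theorem 3).

### 3.4 LONG-RUN VARIANCE OF THE SHARED ESTIMATORS

**Theorem 1.** *Assume (1). For both the tandem and the shuffled state estimator, $\sigma^2_{\mathrm{IS}}\le v_N\le\sigma^2_{\mathrm{IMH}}$ for all $N$, and*

$$\lim_{N\to\infty}v_N=\sigma^2_{\mathrm{IS}}.$$

*Proof.* Deferred to Appendix B.3.

The theorem needs neither geometric ergodicity nor a bounded score. Sharing never increases the long-run variance, and in the limit it removes the whole gap between IMH and IS.

### 3.5 THE KPZ RATE OF THE TANDEM STATE ESTIMATOR

**Theorem 2.** *Assume (1), and let $w$ take exactly two values, each with positive probability. Consider the tandem state estimator.*

1. *If $\mathrm{Cov}_\pi(f,w)\ne0$, there are constants $0<c<C<\infty$ such that, for all large $N$,*
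$$c\,N^{-2/3}\le v_N-\sigma^2_{\mathrm{IS}}\le C\,N^{-2/3}.$$
2. *If $\mathrm{Cov}_\pi(f,w)=0$, then $v_N-\sigma^2_{\mathrm{IS}}=\mathcal O(1/N)$.*

*Proof.* Deferred to Appendix B.4.

**Meaning of the Condition** Let $\mathcal A$ be the set where $w$ takes its larger value, and put $\rho=q(\mathcal A)$ and $\nu=\pi(\mathcal A)$. A score coordinate $s$ of a regular family has $q(s)=0$, so

$$\pi(s)=(\nu-\rho)\{\pi(s\mid\mathcal A)-\pi(s\mid\mathcal A^c)\}.$$

The first case therefore occurs exactly when the corresponding partial derivative of the KL objective is nonzero.

**Source of the Exponent** Mark the site $(t,j)$ when $U_t^j$ is below the ratio of the smaller weight to the larger. The indicators of $\mathcal A$ in (2) are then the increments of the length of a longest increasing sequence of marked sites, with boundary terms. Up to a bounded term, $N^2(v_N-\sigma^2_{\mathrm{IS}})$ for the centered indicator is a sum of excess variances of this length. About $N^{2/3}$ terms contribute, each of order $N^{2/3}$.

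### 3.6 THE RATE OF THE SHUFFLED STATE ESTIMATOR

**Theorem 3.** *If $w^*<\infty$ and $f$ is bounded, the shuffled state estimator satisfies, for every $N$,*

$$v_N-\sigma^2_{\mathrm{IS}}\le\frac1N\Big(\sqrt{\sigma^2_{\mathrm{IMH}}-\sigma^2_{\mathrm{IS}}}+48\,(w^*)^3\|f\|_\infty\Big)^2 .$$

*Proof.* Deferred to Appendix B.5.

The constant is not optimized. For bounded $f$ in the first case of Theorem 2, shuffling reduces the excess variance by a factor of order at least $N^{1/3}$. It does so without changing the law of any individual chain.

## 4 EVALUATIONS

We evaluate two examples in closed form and report no simulations.

**Two-Level Posterior** Take $f=\mathbf 1_{\mathcal A}-\nu$, the centered score of a Bernoulli family in its logit parameter. Under IMH, the indicator is a two-state chain with second eigenvalue $1-\rho/\nu$. Hence

$$\sigma^2_{\mathrm{IS}}=\frac{\nu^2(1-\nu)^2}{\rho(1-\rho)},\qquad \sigma^2_{\mathrm{IMH}}=\nu(1-\nu)\Big(\frac{2\nu}{\rho}-1\Big).$$

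For $\rho=1/2$, the limiting gain $\sigma^2_{\mathrm{IMH}}/\sigma^2_{\mathrm{IS}}$ over the parallel estimator is about $7.2$ at $\nu=0.9$ and about $75$ at $\nu=0.99$. It is unbounded as $\nu\to1$.

**Gaussian Posterior** Let $\pi$ be Gaussian with correlation matrix $R\neq I$, and let $q$ be its optimal mean-field approximation, which matches the marginals. Since $R$ has an eigenvalue above one, $w^*=\infty$. Condition (1) nevertheless holds when $R\prec2I$, because $\pi^2/q$ is then proportional to a Gaussian density. Theorem 1 applies throughout this range.

## 5 RELATED WORKS

**Comparing Independence Samplers** Anonymous [2022] and Kim et al. [2022] compare single-iteration variances, biases and mixing rates. Deligiannidis et al. [2024] compare the biases of IS and IMH under unbounded weights. Bertholom et al. [2026] order several multiple-try kernels and find their convergence rates. These comparisons do not involve chains that feed one another.

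**Recycling Proposals** Reweighting or replicating proposals is a well-established way to improve on IMH [Casella and Robert, 1996, Cardoso et al., 2022, Andral et al., 2024]. Averaging over their order is due to Atchadé and Perron [2005] and Jacob et al. [2011]. The latter run several chains from a common state on permutations of one block of proposals, and are the closest precedent for Theorem 3. In our schemes the states also remain independent, and in the tandem scheme no permutation is supplied at all. The exchange (2) is the replica swap of Geyer [1991] between $\pi$ and $q$. Zhu [2019] preserves $\pi^{\otimes N}$ by a different substitution rule.

**Interacting Particle Systems** Theorem 1 is a form of the Boltzmann-Gibbs principle [Brox and Rost, 1984]. Its proof uses forward and backward martingales in the spirit of Lyons and Zheng [1988]. Theorem 2 is a counterpart of the $t^{1/3}$ diffusivity predicted by van Beijeren et al. [1985] and established for exclusion processes by Quastel and Valkó [2007] and Balázs and Seppäläinen [2010], where the link between diffusivity and height variances is also used.

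The model we arrive at is the discrete Hammersley process [Seppäläinen, 1997]. We use a variance lower bound of Ciech and Georgiou [2019]. We also adapt the variance identity of Balázs et al. [2006] and the exit point argument of Emrah et al. [2023], which rests on an identity of Rains [2000]. We know of no earlier connection between this model and IMH.

## 6 DISCUSSIONS

Keeping independent, unweighted draws from the posterior does not force the long-run variance of IMH on a score estimator. Sharing discarded points recovers the efficiency of IS, at a rate that depends on the order in which the points travel.

Two limitations remain. First, the results concern fixed $\boldsymbol\lambda$ at stationarity, and we do not prove a limit theorem for the SGD iterates. Second, Theorem 1 gives no rate for the tandem estimator with general weights. The proof of Theorem 2 uses a monotonicity that is lost with three weight values, and we do not know whether $N^{-2/3}$ is the worst rate over bounded weights.

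# Appendix

## A PSEUDOCODE

**Algorithm 1: One Iteration with Shared Proposals**

**Input:** states $x_1,\dots,x_N$ and parameter $\boldsymbol\lambda$.

1. Draw $y_1,\dots,y_N\sim q_\lambda$. Compute the unnormalized weights of all $2N$ points, and give each point a count of zero.
2. For $j=1,\dots,N$:
   - In the shuffled scheme, permute $y_1,\dots,y_N$ uniformly at random.
   - For $t=1,\dots,N$, swap $x_j$ and $y_t$ with probability $\alpha(x_j,y_t)$, then add one to the count of the point now stored in $x_j$.
3. Return the states and $N^{-2}\sum_z\mathrm{count}(z)\,\mathbf s(\boldsymbol\lambda;z)$.

## B PROOFS

We write $\|\cdot\|$ for the $L^2$ norm of a random variable, and $\mathcal H$ for the Hilbert space defined by (1). Set

$$S_n=\frac1N\sum_{j=1}^N\sum_{t=1}^nf(X_t^j),\qquad I_n=\sum_{t=1}^n(wf)(Y_t^0),\qquad e_N(f)=\limsup_n\frac{\|S_n-I_n\|^2}{n}.$$

Then $v_N=\limsup_n\|S_n\|^2/n$ and $\|I_n\|^2=n\sigma^2_{\mathrm{IS}}$. The summands are bounded in $L^2$, so $n$ may be restricted to the multiples of any fixed integer. We always take $n$ divisible by $N$.

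### B.1 PROOF OF PROPOSITION 1

The measure
$$\pi(\mathrm dx)q(\mathrm dy)\alpha(x,y)=\{w(x)\wedge w(y)\}\,q(\mathrm dx)q(\mathrm dy)$$
is symmetric, so an exchange preserves $\pi\otimes q$. A shuffle preserves the law of i.i.d. travelers. Start from the $N$ initial states and the first $n$ proposals, and perform the operations in any fixed order that respects their dependencies. By induction:

> **(P)** After each operation, the $N$ states and the $n$ travelers have joint law $\pi^{\otimes N}\otimes q^{\otimes n}$.

Proceeding iteration by iteration, or round by round, gives the independence claims. Proceeding chain by chain shows that the points offered to chain $j$ are i.i.d. from $q$. They do not depend on its initial state or its uniforms. □

### B.2 AUXILIARY LEMMAS

**Lemma 1.** *For $f\in\mathcal H$, we have $\sigma^2_{\mathrm{IMH}}\le2\|f\|_{\mathcal H}^2/q(1\wedge w)$. The set $\mathcal D=\{F-KF:F\text{ bounded}\}$ is dense in $\mathcal H$, and $wf$ is bounded for $f\in\mathcal D$.*

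*Proof.* Put $\omega=1\wedge w$. The Dirichlet form of $K$ is

$$\mathcal E(\phi,\psi)=\pi\big(\phi\,(\psi-K\psi)\big)=\frac12\iint\{w(x)\wedge w(y)\}\{\phi(x)-\phi(y)\}\{\psi(x)-\psi(y)\}\,q(\mathrm dx)q(\mathrm dy).$$

Since $w(x)\wedge w(y)\ge\omega(x)\omega(y)$, we have $\mathcal E(\phi,\phi)\ge q(\omega)\,q(\omega(\phi-c)^2)$ with $c=q(\omega\phi)/q(\omega)$. Cauchy-Schwarz and $w^2/\omega=w(1\vee w)$ give

$$\pi(f\phi)^2=q\big(wf(\phi-c)\big)^2\le\|f\|_{\mathcal H}^2\,\mathcal E(\phi,\phi)/q(\omega).$$

The first claim follows from the formula $\sigma^2_{\mathrm{IMH}}=2\sup_\phi\pi(f\phi)^2/\mathcal E(\phi,\phi)-\sigma^2$ for reversible chains [Kipnis and Varadhan, 1986].

The acceptance probability from $x$ is at most $1\wedge 1/w(x)$. Hence $(1\vee w)|F-KF|\le2\|F\|_\infty$, which gives $\mathcal D\subset\mathcal H$ and the last claim.

Let $h\in\mathcal H$ be orthogonal to $\mathcal D$, and put $\phi=(1\vee w)h$. Then $\mathcal E(\phi,F)=0$ for all bounded $F$. The integrals converge absolutely because $q(\omega|\phi|)=\pi(|h|)<\infty$. Taking $F=\arctan\phi$ shows that $\phi$ is constant, and $\pi(h)=0$ forces $h=0$. □

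By Proposition 1 and Minkowski's inequality, $\sqrt{v_N}\le\sigma_{\mathrm{IMH}}$ and $\sqrt{e_N}\le\sigma_{\mathrm{IMH}}+\sigma_{\mathrm{IS}}$. Lemma 1 therefore gives:

> **(U)** $\sqrt{v_N}$ and $\sqrt{e_N}$ are seminorms on $\mathcal H$, bounded by a multiple of $\|\cdot\|_{\mathcal H}$ that does not depend on $N$.

For $f=F-KF\in\mathcal D$ and a transition from $x$ to $x'$ with proposal $y$, define the bounded residual

$$d=F(x')-KF(x)-(wf)(y).$$

Let $d_t^j$ be its value at the $t$th transition of chain $j$.

**Lemma 2.** *For $f\in\mathcal D$ and $(x,y)\sim\pi\otimes q$, we have $\mathbb E[d\mid x]=\mathbb E[d\mid y]=0$. In both schemes,*

$$S_n-I_n=\frac1N\sum_{j=1}^N\sum_{t=1}^nd_t^j+\mathcal O(1), \tag{3}$$

*with a remainder bounded uniformly in $n$. Moreover, $v_N=\sigma^2_{\mathrm{IS}}+e_N$ for all $f\in\mathcal H$.*

*Proof.* The first identity follows from $q(wf)=0$. For the second, $\pi(\mathrm dx)\alpha(x,y)=w(y)\,q(\mathrm dx)\alpha(y,x)$ gives

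$$\mathbb E[F(x')\mid y]=\pi(F)+w(y)\int\alpha(y,x)\{F(y)-F(x)\}\,q(\mathrm dx)=\pi(F)+(wf)(y),$$

while $\mathbb E[KF(x)\mid y]=\pi(F)$.

Let $I_n^j$ be the sum of $wf$ over the first $n$ points offered to chain $j$. Telescoping gives

$$\sum_{t=1}^nf(X_t^j)=\sum_{t=1}^nd_t^j+I_n^j+KF(X_0^j)-KF(X_n^j).$$

Exchanges conserve points, so $|I_n^j-I_n|\le2N\|wf\|_\infty$. This proves (3).

The variable $d_t^j$ is orthogonal to each term of $I_n^j$. For earlier terms this follows from $\mathbb E[d\mid x]=0$, for the $t$th term from $\mathbb E[d\mid y]=0$, and for later terms from independence. Hence $\mathbb E[(S_n-I_n)I_n]=\mathcal O(\sqrt n)$, and $v_N=\sigma^2_{\mathrm{IS}}+e_N$ on $\mathcal D$. By (U), the identity extends to $\mathcal H$. □

Taking $N=1$ shows that $\|d\|^2=\sigma^2_{\mathrm{IMH}}-\sigma^2_{\mathrm{IS}}$.

A *block* consists of $M$ transitions of one stationary chain, with initial state $x$ and proposals $y=(y_1,\dots,y_M)$. Let $m=d_1+\dots+d_M$. Let $\mathcal S$ be the $\sigma$-field generated by the functions of $(x,y)$ that are symmetric in $y$, and put $\kappa_M=\|\mathbb E[m\mid\mathcal S]\|$.

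**Lemma 3.** *For $f\in\mathcal D$, we have $\kappa_M=o(\sqrt M)$. If $w^*<\infty$, then $\kappa_M\le16(w^*)^2\|d\|_\infty$.*

*Proof.* Drive two chains, started independently from $\pi$, with the same proposals and uniforms [Liu, 1996]. The heavier chain remains the heavier until it accepts, and then both accept and meet. So the probability $\varepsilon_\ell$ that they have not met after $\ell$ steps tends to zero. If $w^*<\infty$, every acceptance probability is at least $1/w^*$, and $\varepsilon_\ell\le(1-1/w^*)^\ell$.

For $0\le\ell<t$, define

$$\bar d_t=\mathbb E[d_t\mid x,y_1,\dots,y_t],\qquad d_{t,\ell}=\mathbb E[d_t\mid y_{t-\ell},\dots,y_t].$$

Restart the chain at time $t-\ell-1$ from an independent draw of $\pi$, with the same proposals and uniforms. Its $t$th residual has conditional mean $d_{t,\ell}$ given $(x,y)$. Therefore

$$\|\bar d_t-d_{t,\ell}\|\le\beta_\ell:=2\|d\|_\infty\sqrt{\varepsilon_\ell}.$$

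By Lemma 2, $d_{t,0}=0$, and each $d_{t,\ell}$ has zero conditional mean given any single proposal.

Let $\psi$ be any function of $k$ of the proposals with this last property. Its Hoeffding decomposition has only degrees $p\ge2$. Symmetrizing over $M$ variables multiplies the squared norm in degree $p$ by at most $\binom kp/\binom Mp\le(k/M)^p$. Thus

$$\|\mathbb E[\psi\mid\mathcal S]\|\le(k/M)\,\|\psi\|. \tag{4}$$

We have $\mathbb E[m\mid\mathcal S]=\sum_t\mathbb E[\bar d_t\mid\mathcal S]$. For fixed $\ell$, the variables $\bar d_t-d_{t,\ell}$ with $t>\ell$ are martingale differences. Bounding the first $\ell$ terms trivially and applying (4) to $d_{t,\ell}$ gives

$$\kappa_M\le(2\ell+1)\|d\|_\infty+\beta_\ell\sqrt M .$$

Since $\beta_\ell\to0$, the first claim follows.

For the second, write

$$\bar d_t=(\bar d_t-d_{t,t-1})+\sum_{\ell=1}^{t-1}(d_{t,\ell}-d_{t,\ell-1}).$$

Jensen's inequality gives $\|d_{t,\ell}-d_{t,\ell-1}\|\le\beta_{\ell-1}$. Applying (4) with $k=\ell+1$ and summing over $t$ yields $\kappa_M\le\sum_{\ell\ge0}(\ell+3)\beta_\ell$. Since $1-\sqrt{1-1/w^*}\ge1/(2w^*)$, this is at most $2\|d\|_\infty\{4(w^*)^2+4w^*\}\le16(w^*)^2\|d\|_\infty$. □

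The tandem scheme never reorders points of equal weight, so ties need a separate argument.

**Lemma 4.** *Let $\mathcal A=\{w=c\}$ have positive probability, and let $h\in\mathcal H$ vanish outside $\mathcal A$. In the tandem scheme, $e_N(h)=\mathcal O(1/N)$.*

*Proof.* Let $\tau_t$ be the number of rounds after which the point $Y_t^0$ is held by some chain. A traveler always displaces a state of equal weight. Points of $\mathcal A$ therefore leave chain $N$ in order of arrival, with the initial states leaving first.

Let $J\sim\mathrm{Bin}(N,\pi(\mathcal A))$ count the initial states in $\mathcal A$, and let $R_k$ be the round of the $k$th departure of a point of $\mathcal A$. On $\{Y_1^0\in\mathcal A\}$ we have $\tau_1=R_{J+1}-1$. Since $c=\pi(\mathcal A)/q(\mathcal A)$, on this event

$$|\tau_1-Nc|\le1+\max_{k\le N+1}\Big|R_k-\frac{k}{q(\mathcal A)}\Big|+\frac{|J+1-N\pi(\mathcal A)|}{q(\mathcal A)}.$$

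By (P), $R_k$ is a sum of $k$ i.i.d. geometric variables with mean $1/q(\mathcal A)$. Doob's inequality shows that the right side has $L^2$ norm $\mathcal O(\sqrt N)$.

For the function $h$,

$$S_n-I_n=\sum_{t=1}^nh(Y_t^0)\Big\{\frac{\tau_t\wedge(n-t+1)}N-c\Big\}+\text{(terms from the initial states)}.$$

Condition on all weights and uniforms, which determine every exchange. The points in $\mathcal A$ are then i.i.d. from $q(\cdot\mid\mathcal A)=\pi(\cdot\mid\mathcal A)$, under which $h$ is centered. So all cross terms vanish. Initial states in $\mathcal A$ leave by round $R_N$, so their contribution is bounded in $L^2$ uniformly in $n$. Stationarity and dominated convergence give

$$e_N(h)=q(h^2\mid\mathcal A)\;\mathbb E\big[\mathbf 1_{\mathcal A}(Y_1^0)\,(\tau_1/N-c)^2\big]=\mathcal O(1/N).\qquad\square$$

### B.3 PROOF OF THEOREM 1

We have already shown that $\sigma^2_{\mathrm{IS}}+e_N=v_N\le\sigma^2_{\mathrm{IMH}}$. It remains to prove $e_N\to0$.

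Cut the first $n$ transitions of each chain into $n/M$ blocks. List the blocks of chain 1 in time order, then those of chain 2, and so on. We use two bounds for a square-integrable function $\xi$ of a block, summed over all blocks and divided by $N$.

- **(a)** If its values on distinct blocks are orthogonal, the result has norm $\sqrt{n/M}\,\|\xi\|/\sqrt N$.
- **(b)** If $\mathbb E[\xi\mid x]=0$, its values along each chain are martingale differences. By Minkowski's inequality, the result has norm at most $\sqrt{n/M}\,\|\xi\|$.

**Shuffled State Estimator** Let $f\in\mathcal D$ and $M=N$. Condition on the initial states, the fresh proposals and all earlier blocks. The proposals of the current block are then a known collection in uniformly random order. Hence $m-\mathbb E[m\mid\mathcal S]$ has conditional mean zero, and (a) applies to it. Its norm is at most $\|m\|=\sqrt N\|d\|$. Bound (b) applies to $\mathbb E[m\mid\mathcal S]$. By (3),

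$$\sqrt{e_N}\le\frac{\|d\|+\kappa_N}{\sqrt N}. \tag{5}$$

Lemma 3 gives $e_N\to0$ on $\mathcal D$, and (U) extends this to $\mathcal H$.

**Tandem State Estimator without Ties** Suppose first that $w(z)=w(z')$ implies $z=z'$ for $q\otimes q$-almost all pairs. Let $f\in\mathcal D$ and fix $M$. The *output* $o$ of a block is the list of its $M$ discarded points followed by its final state. Within the square-integrable functions of a block, let $V_{\mathrm{in}}$ be the subspace of functions of $(x,y)$, and $V_{\mathrm{out}}$ the subspace of functions of $(x,o)$.

We claim that every element of $V_{\mathrm{in}}\cap V_{\mathrm{out}}$ is symmetric in $y$. Suppose $\phi(x,y)=\phi'(x,o)$ almost surely.

- Accepting every proposal has positive conditional probability and gives $o=(x,y)$. So $\phi(x,y)=\phi'(x,(x,y))$ almost everywhere.
- Let $y^{(i)}$ be $y$ with entries $i$ and $i+1$ interchanged. If $w(y_{i+1})<w(y_i)$, rejecting only $y_{i+1}$ has positive conditional probability and gives $o=(x,y^{(i)})$.

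The map $y\mapsto y^{(i)}$ preserves $q^{\otimes M}$. Hence $\phi(x,y)=\phi(x,y^{(i)})$ almost everywhere on $\{w(y_{i+1})<w(y_i)\}$, and by symmetry on the reverse set. For equal weights, $y^{(i)}=y$. Adjacent transpositions generate all permutations, so the claim follows.

The projection of $m$ on $V_{\mathrm{in}}\cap V_{\mathrm{out}}$ thus has norm at most $\kappa_M$. The orthogonal complement of this intersection is the closure of $V_{\mathrm{in}}^\perp+V_{\mathrm{out}}^\perp$. We can therefore write

$$m=\xi^++\xi^-+\eta,\qquad \mathbb E[\xi^+\mid x,y]=0,\qquad\mathbb E[\xi^-\mid x,o]=0,\qquad\|\eta\|\le\kappa_M+1.$$

This decomposition does not depend on $N$. Since $m$, $\xi^+$ and $\xi^-$ have mean zero given $x$, so does $\eta$, and (b) applies to $\eta$. The values of $\xi^+$ are martingale differences along the list of blocks, so (a) applies to $\xi^+$.

For $\xi^-$, apply (P) just before a given block. The block is independent of the other states and travelers present at that moment, and of the uniforms of later blocks. Every later block is a function of those variables and of $o$. Since $\mathbb E[\xi^-\mid o]=0$, the value of $\xi^-$ is orthogonal to all later values. So (a) applies to $\xi^-$ too, and (3) gives

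$$\sqrt{e_N}\le\frac1{\sqrt M}\Big(\frac{\|\xi^+\|+\|\xi^-\|}{\sqrt N}+\kappa_M+1\Big).$$

Let $N\to\infty$ and then $M\to\infty$. Lemma 3 and (U) give $e_N\to0$ on $\mathcal H$.

**Tandem State Estimator with Ties** Let $\mathcal A_1,\mathcal A_2,\dots$ be the level sets of $w$ that have positive probability, and put $h_i=\{f-\pi(f\mid\mathcal A_i)\}\mathbf 1_{\mathcal A_i}$. These are the projections of $f$ on mutually orthogonal subspaces of $\mathcal H$, so $h=\sum_ih_i$ converges in $\mathcal H$. By Lemma 4 and (U), $e_N(h)\to0$.

The remainder $f^\circ=f-h$ is constant on each $\mathcal A_i$. Replace every point $z$ by $(w(z),f^\circ(z))$. This gives a tandem scheme on $\mathbb R^2$ with the same $e_N(f^\circ)$, in which equal weights almost surely imply equal points. The previous case gives $e_N(f^\circ)\to0$. Since $\sqrt{e_N}$ is a seminorm, $e_N(f)\to0$. □

### B.4 PROOF OF THEOREM 2

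Use $\mathcal A,\rho,\nu$ from Section 3.5. Write $f=\theta(\mathbf 1_{\mathcal A}-\nu)+h_1+h_0$, where $h_1,h_0\in\mathcal H$ vanish outside $\mathcal A$ and $\mathcal A^c$ respectively. Here $\theta\neq0$ exactly when $\mathrm{Cov}_\pi(f,w)\ne0$. By Lemma 4,

$$\sqrt{e_N(f)}=|\theta|\sqrt{e_N(\mathbf 1_{\mathcal A}-\nu)}+\mathcal O(N^{-1/2}).$$

It suffices to show that $e_N$ has order $N^{-2/3}$ for $f=\mathbf 1_{\mathcal A}-\nu$.

Replace each point by its indicator of $\mathcal A$. Let $r<1$ be the ratio of the smaller weight to the larger, so that $\nu=\rho/\{\rho+r(1-\rho)\}$. Put

$$\chi_q=\rho(1-\rho),\qquad\chi_\pi=\nu(1-\nu),\qquad t_*=N\chi_\pi/\chi_q,\qquad\Delta(t,k)=t\chi_q-k\chi_\pi.$$

Then $N^2\sigma^2_{\mathrm{IS}}=\chi_qt_*^2$. Constants below depend only on $\rho$ and $r$.

**Reduction to Longest Increasing Sequences** Let $\zeta_{t,j}=\mathbf 1\{U_t^j\le r\}$. Define $G(t,0)=\sum_{s\le t}Y_s^0$, $G(0,k)=\sum_{j\le k}(1-X_0^j)$ and

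$$G(t,j)=\max\{G(t-1,j),\;G(t,j-1),\;G(t-1,j-1)+\zeta_{t,j}\}. \tag{6}$$

Checking the four values of $(x,y)$ shows that an exchange $(x,y)\mapsto(x',y')$ satisfies

$$y+(1-x')=(1-x)+y'=\max\{y,\,1-x,\,\zeta\}.$$

By induction,

$$G(t,j)-G(t-1,j)=Y_t^j,\qquad G(t,j)-G(t,j-1)=1-X_t^j. \tag{7}$$

Fix $t,k\ge1$. Let $\Gamma(s,j)$ be the largest number of sites with $\zeta=1$ in $(s,t]\times(j,k]$ that increase strictly in both coordinates. Unrolling (6) gives $G(t,k)=\max\{G^{\mathrm S},G^{\mathrm W},\Gamma(0,0)\}$, where

$$G^{\mathrm S}=\max_{1\le s\le t}\{G(s,0)+\Gamma(s,0)\},\qquad G^{\mathrm W}=\max_{1\le j\le k}\{G(0,j)+\Gamma(0,j)\}.$$

Raising one boundary increment from 0 to 1 thus raises $G(t,k)$ by 0 or 1. In the latter case we call the increment *pivotal*. Let $p_{\mathrm S}(t,k)$ and $p_{\mathrm W}(t,k)$ be the probabilities that $Y_1^0$ and $1-X_0^1$, respectively, are pivotal.

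**An Exact Formula for the Excess** Write $G=G(t,N)$, and let

$$C_{\mathrm W}(t)=\mathrm{Cov}\big(G,G(0,N)\big),\qquad C_{\mathrm S}(t)=\mathrm{Cov}\big(G,G(t,0)\big).$$

By (7) and (P), $\mathbb V[G-G(0,N)]=t\chi_q$ and $\mathbb V[G-G(t,0)]=N\chi_\pi$. Expanding these variances gives

$$\mathbb V[G]=\Delta(t,N)+2C_{\mathrm W}(t)=-\Delta(t,N)+2C_{\mathrm S}(t). \tag{8}$$

The covariance of $G$ with one boundary increment is the variance of that increment times its probability of being pivotal. The increment $1-X_0^j$ is the first one of the tandem formed by chains $j,\dots,N$. The increment $Y_s^0$ is the first one of the tandem restarted after round $s-1$. Both systems are stationary by (P), so

$$C_{\mathrm W}(t)=\chi_\pi\sum_{k=1}^Np_{\mathrm W}(t,k),\qquad C_{\mathrm S}(t)=\chi_q\sum_{s=1}^tp_{\mathrm S}(s,N). \tag{9}$$

Let $D(t)=\mathbb V[G(t,N)]-\chi_q|t-t_*|$. By (8), it equals $2C_{\mathrm W}(t)$ for $t>t_*$ and $2C_{\mathrm S}(t)$ for $t\le t_*$. In particular, $D(t)\ge0$.

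By (7) and the independence of the two boundaries, $C_{\mathrm W}(t)$ is the lag-$t$ autocovariance of $\sum_jX_t^j$. It is nonnegative, and $2C_{\mathrm W}(t)=D(t)+2\chi_q(t_*-t)_+$. Hence

$$N^2v_N=N\chi_\pi+2\chi_q\sum_{t\ge1}(t_*-t)_++\sum_{t\ge1}D(t).$$

If $\varphi$ is the fractional part of $t_*$, then $t_*+2\sum_{t\ge1}(t_*-t)_+=t_*^2+\varphi(1-\varphi)$. Since $N\chi_\pi=\chi_qt_*$, we obtain

$$N^2e_N=\chi_q\,\varphi(1-\varphi)+\sum_{t\ge1}D(t). \tag{10}$$

**Bounds on the Pivotal Probabilities** We follow the method of Emrah et al. [2023]. Let $\rho_a$ and $\nu_b$ be obtained by adding $a$ and $b$ to the log-odds of $\rho$ and $\nu$. Let $G_{a,b}$ denote $G(t,k)$ when the proposals are Bernoulli$(\rho_a)$ and the initial states are Bernoulli$(\nu_b)$. Couple all these variables with the same $\zeta$ and monotonically on the boundary. Then $G^{\mathrm S}$ is nondecreasing in $a$ and does not depend on $b$, while $G^{\mathrm W}$ is nonincreasing in $b$ and does not depend on $a$.

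Put $\mu(u)=t\rho_u+k(1-\nu_u)$. We claim that

$$\mathbb E\,e^{(b-a)G_{a,b}}=\exp\int_a^b\mu(u)\,\mathrm du. \tag{11}$$

Indeed, $G(t,k)=G(t,0)+\sum_{j\le k}(1-X_t^j)$. The factor $e^{(b-a)G(t,0)}$ changes the proposal law from $\rho_a$ to $\rho_b$, with normalizing constant $\exp(t\int_a^b\rho_u\,\mathrm du)$. The pair $(\rho_b,\nu_b)$ has the same weight ratio $r$. Under the changed law, the $X_t^j$ are therefore i.i.d. Bernoulli$(\nu_b)$ by Proposition 1. They contribute $\exp(k\int_a^b(1-\nu_u)\,\mathrm du)$, which proves (11).

Write $\Delta=\Delta(t,k)$ and $\delta=|\Delta|/(t+k)$. We have $\mu'(0)=\Delta$ and $|\mu''|\le(t+k)/4$, so $|\mu'-\Delta|\le|\Delta|/2$ on $[-2\delta,2\delta]$.

Suppose $\Delta\ge0$. If $G^{\mathrm W}$ attains the maximum at $(a,b)=(0,0)$, it also does so at $(0,-\delta)$ and at $(-2\delta,-\delta)$. In that case $G_{-2\delta,-\delta}=G_{0,-\delta}$. Cauchy-Schwarz and (11) give

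$$\begin{aligned}\mathbb P\big(G(t,k)=G^{\mathrm W}\big)&\le\mathbb E\exp\Big\{\frac\delta2\big(G_{-2\delta,-\delta}-G_{0,-\delta}\big)\Big\}\\&\le\exp\Big\{\frac12\int_{-2\delta}^{-\delta}\mu-\frac12\int_{-\delta}^0\mu\Big\}\le e^{-\delta^2|\Delta|/4}.\end{aligned}$$

If $\Delta\le0$, the same argument with $G_{\delta,2\delta}$ and $G_{\delta,0}$ gives

$$\mathbb P\big(G(t,k)=G^{\mathrm S}\big)\le\exp\Big\{\frac12\int_\delta^{2\delta}\mu-\frac12\int_0^\delta\mu\Big\}\le e^{-\delta^2|\Delta|/4}.$$

Whether an increment is pivotal is independent of its value. If $1-X_0^1$ is pivotal and equals 1, then $G(t,k)=G^{\mathrm W}$. The same holds for $Y_1^0$ and $G^{\mathrm S}$. Therefore

$$p_{\mathrm W}(t,k)\le\frac{e^{-|\Delta|^3/(4(t+k)^2)}}{1-\nu}\ \text{ if }\Delta\ge0,\qquad p_{\mathrm S}(t,k)\le\frac{e^{-|\Delta|^3/(4(t+k)^2)}}{\rho}\ \text{ if }\Delta\le0. \tag{12}$$

**Upper Bound** By (9),

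$$\sum_{t\ge1}D(t)=2\chi_\pi\sum_{t>t_*}\sum_{k=1}^Np_{\mathrm W}(t,k)+2\chi_q\sum_{t\le t_*}\sum_{s=1}^tp_{\mathrm S}(s,N).$$

In the first sum, $\Delta(t,k)=\chi_q(t-t_*)+\chi_\pi(N-k)$. In the second, $-\Delta(s,N)=\chi_q(t_*-t)+\chi_q(t-s)$. Each is a sum of two nonnegative terms. So $\mathcal O(i+1)$ index pairs have $|\Delta|\in[i,i+1)$, and their rectangles have sides $\mathcal O(N+i)$. By (12),

$$\sum_{t\ge1}D(t)\le C\sum_{i\ge0}(i+1)\exp\Big\{-\frac{c\,i^3}{(N+i)^2}\Big\}=\mathcal O(N^{4/3}).$$

For the last step, compare the terms $i\le N$ with $\int_0^\infty(u+1)e^{-cu^3/(4N^2)}\,\mathrm du$. The remaining terms are at most $(i+1)e^{-ci/4}$.

**Lower Bound** Ciech and Georgiou [2019, Theorem 2.3] consider the recursion (6) with independent Bernoulli$(r)$ marks, Bernoulli$(\rho)$ increments on the first axis and Bernoulli$(1-\nu)$ increments on the second. They prove that there is $c>0$ such that, for large $t$,

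$$\mathbb V\Big[G\Big(t,\big\lfloor t\,\{r+(1-r)\rho\}^2/r\big\rfloor\Big)\Big]\ge c\,t^{2/3}.$$

Here $\{r+(1-r)\rho\}^2/r=\chi_q/\chi_\pi$. At $t_0=\lceil t_*\rceil$, the second coordinate is thus $N+\mathcal O(1)$. The increments of $G$ are bounded by one, so $G(t_0,N)$ has standard deviation at least $c_1N^{1/3}$ for large $N$.

For $t_0\le t\le t_0+\varepsilon N^{2/3}$, the difference $G(t,N)-G(t_0,N)$ is a sum of at most $\varepsilon N^{2/3}$ independent Bernoulli variables, by (7) and (P). For a small fixed $\varepsilon>0$ and large $N$,

$$D(t)\ge(c_1-\sqrt\varepsilon)^2N^{2/3}-\varepsilon N^{2/3}-1\ge c_2N^{2/3}.$$

All other terms are nonnegative, so $\sum_tD(t)\ge c_2\varepsilon N^{4/3}$. Together with the upper bound and (10), this proves the theorem. □

### B.5 PROOF OF THEOREM 3

Since $K(x,\cdot)\ge\pi/w^*$ and $\pi(f)=0$, we have $\|K^kf\|_\infty\le(1-1/w^*)^k\|f\|_\infty$. So $F=\sum_{k\ge0}K^kf$ satisfies $f=F-KF$ and $\|F\|_\infty\le w^*\|f\|_\infty$. Hence $f\in\mathcal D$ and $\|d\|_\infty\le3w^*\|f\|_\infty$.

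Lemma 3 now gives $\kappa_N\le48(w^*)^3\|f\|_\infty$. Substitute this and $\|d\|^2=\sigma^2_{\mathrm{IMH}}-\sigma^2_{\mathrm{IS}}$ into (5), and use $v_N=\sigma^2_{\mathrm{IS}}+e_N$. □
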